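\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{{\rm i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{\large\bfseries Exact Asymptotics of the Empirical Directions in Gaussian Kernel Specification Tests: Bias at $n^{2/3}$, Instability at $n^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
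Kernel specification tests project residuals on the eigenvectors of a kernel matrix. For smooth kernels, eigengap arguments certify only logarithmically many of these directions, and the others have been regarded as noise. We determine what they are. For the Gaussian kernel and a scalar covariate with a positive Lipschitz density on an interval, we give explicit asymptotic formulas for the $j$-th empirical eigenvector and eigenvalue, for $j$ up to $n$ divided by a power of $\log n$. The formulas involve only the $O(j^2/n)$ most extreme observations. They show that inconsistency and instability are separate phenomena. At $j\asymp n^{2/3}$ the empirical direction turns away from the population direction, by a deterministic rotation that we compute. It becomes random only at $j\asymp n^{3/4}$. From there on, redrawing $k$ observations preserves the direction if $k\ll(n/j)^4$ and produces an orthogonal one if $k\gg(n/j)^4$, with an explicit limit law in between. The limits depend on the density at its two endpoints, and not on the bandwidth or the eigengaps. Throughout the range, the first $J$ empirical directions retain asymptotically all of any signal carried by the first $J$ population directions.
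\end{abstract}

\noindent\textbf{Keywords:} Directional components; Kernel matrix; Noise sensitivity; Orthogonal polynomials; Specification test

\section{Introduction}

Let $Y=\mathcal M_{\theta_0}(X)+\varepsilon$ be a parametric regression model, and consider the null hypothesis $\EE(\varepsilon\mid X)=0$. The integrated conditional moment test of Bierens (1982) and the kernel conditional moment test of Muandet, Jitkrittum and K\"ubler (2020) reject for large values of
\[
\be^\top(\boldsymbol K/n)\,\be=\sum_{j=0}^{n-1}\hat\lambda_j(\bU_j^\top\be)^2 .
\]
Here $\be$ is the residual vector, $\boldsymbol K$ is the kernel matrix of the covariates, and $(\hat\lambda_j,\bU_j)$ are the eigenpairs of $\boldsymbol K/n$ in decreasing order, numbered from zero. The terms $\bU_j^\top\be$ are the \emph{empirical directional components}. Decompositions of this kind have long been used to understand and improve omnibus tests; see Durbin and Knott (1972), Stute (1997) and Escanciano (2009). Their interpretation depends on how $(\hat\lambda_j,\bU_j)$ relates to the eigenpair $(\lambda_j,\phi_j)$ of the population integral operator.

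Cui, Li and Song (2025) raise the question of why and when these directions become unstable. Their answer rests on a sufficient condition from perturbation theory: the eigengap at $\lambda_j$ should exceed the operator error, which is of order $n^{-1/2}$. For a smooth kernel and one covariate, this admits $O(\log n)$ directions. They argue that later directions can react strongly to small changes in the data and contribute mostly noise. To decide whether this happens, one has to describe $\bU_j$ far outside the range of that expansion.

In this paper we give such a description for the Gaussian kernel and one covariate. Theorem~\ref{thm:main} expresses $\bU_j$ as an explicit cosine wave and gives $\hat\lambda_j$ up to a factor $1+o_p(1)$. It covers every polynomial order $j=n^{\tau}$ with $0<\tau<1$. For a uniform covariate, its consequences are as follows.
\begin{enumerate}
\item The squared inner product of the empirical and population directions is $\exp\{-j^3/(3n^2)\}+o_p(1)$, and so is $\hat\lambda_j/\lambda_j$.
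\item For $n^{2/3}\ll j\ll n^{3/4}$, the empirical direction is asymptotically orthogonal to $\phi_j$, yet it is stable. It is close to a deterministic function and survives the replacement of half the sample.
\item For larger $j$, the number of randomly replaced observations needed to change the direction is of exact order $(n/j)^4$. Also, $\log\hat\lambda_j$ is asymptotically normal with variance $j^4/n^3$.
\item Neither effect moves signal from the first $J$ population directions out of the first $J$ empirical ones.
\end{enumerate}

Convergence of kernel matrix spectra at a fixed index is classical (Koltchinskii and Gin\'e, 2000; Rosasco, Belkin and De Vito, 2010). Belkin (2018) showed that approximation theory can be much sharper than concentration for smooth kernels. Relative bounds and refined expansions are given by Braun (2006), Jirak and Wahl (2023), Barzilai and Shamir (2024), Bae and Polonik (2026), and Stankewitz and Wahl (2026). These results give sufficient conditions for closeness to the population. Arguments that control the whitened Gram matrix of the first $j$ features meet an obstacle near $j=\sqrt n$, because polynomials of higher degree can be bounded on the design and exponentially large elsewhere (Adcock, Platte and Shadrin, 2019). To our knowledge, no published result identifies the eigenvectors in this setting after consistency is lost.

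Our approach differs from this work in two respects. First, we show that Gaussian kernel eigenvectors of large index are asymptotically weighted orthogonal polynomials. Barthelm\'e and Usevich (2021) established such a link for a fixed design as the kernel becomes flat; here the bandwidth is fixed. Second, we derive strong asymptotics for the orthogonal polynomials of an empirical measure. For deterministic nodes, the zeros are known to fill certain regions to capacity (Rakhmanov, 1996; Dragnev and Saff, 1997). Precise results are available for regularly spaced nodes (Baik et al., 2007; Rakhmanov, 2007). A random sample has gaps and clusters, and its fluctuations produce the second transition. We borrow the use of Blaschke products and dual extremal problems from the theory of measures with mass points outside an interval (Peherstorfer and Yuditskii, 2001). The resampling formulation of instability follows the study of Wigner matrices by Bordenave, Lugosi and Zhivotovskiy (2020).

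Section~\ref{sec:op} links the kernel to orthogonal polynomials. Section~\ref{sec:main} states the main results, Section~\ref{sec:test} applies them to testing, and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\begin{assumption}\label{as:design}
The covariates $X_1,\dots,X_n$ are i.i.d.\ with law $\PP$ on $[-1,1]$. Their density $f$ is Lipschitz and strictly positive on $[-1,1]$. We write $f_\pm=f(\pm1)$.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel is $\exp\{-\gamma(x-y)^2\}$, with $\gamma>0$ fixed.
\end{assumption}

Both assumptions are in force throughout, except that Theorem~\ref{thm:reduction} does not need the first. Any compact interval reduces to $[-1,1]$ by a change of $\gamma$.

We write $\PP_n$ for the empirical measure, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2(\PP_n)$. We identify $\sqrt n\,\bU_j$ with a function $\hat\phi_j$ on the sample. Set $\ell=\log n$ and $r=j/n$. A sequence $j=j_n$ is \emph{admissible} if
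\[
j\to\infty\qquad\text{and}\qquad j\le n/\ell^{32}.
\]
The exponent $32$ has not been optimized. Positive constants $c,C$ depend only on $f$ and $\gamma$, and inequalities are asserted for large $n$.

\section{Introduction to the Polynomial Representation}\label{sec:op}

The Gaussian kernel factors as
\[
e^{-\gamma(x-y)^2}=e^{-\gamma x^2}e^{-\gamma y^2}\sum_{l\ge0}\tau_l\,x^ly^l,\qquad \tau_l=\frac{(2\gamma)^l}{l!}.
\]
Put $d\mu=e^{-2\gamma x^2}d\PP$, and let $\mathcal P_j$ be the real polynomials of degree at most $j$. Let $q_j$ be the monic orthogonal polynomial of degree $j$ for $\mu$. Its squared norm $h_j$ is the smallest among monic polynomials of degree $j$. Write $p_j=q_j/\sqrt{h_j}$. The corresponding objects for $d\mu_n=e^{-2\gamma x^2}d\PP_n$ are $\hat q_j$, $\hat h_j$ and $\hat p_j$. We choose the sign of $\phi_j$ so that its inner product with $e^{-\gamma x^2}p_j$ is nonnegative, and likewise for $\hat\phi_j$.

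The first result is deterministic, so it applies to $\PP_n$ as well as to $\PP$.

\begin{theorem}\label{thm:reduction}
Let $\PP$ be any probability measure on $[-1,1]$ with more than $j$ support points; it may depend on $j$. Let $\mathcal Q_j$ and $\mathcal Q_j^\circ$ be the orthogonal projections in $L_2(\PP)$ onto $\operatorname{span}(\phi_0,\dots,\phi_{j-1})$ and $e^{-\gamma x^2}\mathcal P_{j-1}$. Suppose that $j\to\infty$ and that the average of the zeros of $q_j$ tends to zero. Then
\[
\|\mathcal Q_j-\mathcal Q_j^\circ\|_{\rm HS}\to0,\qquad
\|\phi_j-e^{-\gamma x^2}p_j\|_{L_2(\PP)}\to0,\qquad
\frac{\lambda_j}{\tau_jh_j}\to1 .
\]
\end{theorem}

Under Assumption~\ref{as:design}, define
\[
W(t)=\pi|\sin t|\,f(\cos t)\,e^{-2\gamma\cos^2t},\qquad
D(z)=\exp\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{\ii t}+z}{e^{\ii t}-z}\log W(t)\,dt\Big\}.
\]
The Szeg\H o function $D$ is a bounded outer function on the unit disc, with real Taylor coefficients and $|D(e^{\ii t})|^2=W(t)$. Its boundary argument $\alpha(t)=\arg D(e^{\ii t})$ is continuous on $(0,\pi)$. Theorem~\ref{thm:reduction} and Szeg\H o's theorem (Lemma~\ref{lem:szego}) give the population eigensystem. With $x=\cos t^\circ$,
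\begin{equation}\label{eq:pop}
\lambda_j\sim2D(0)^2\frac{(\gamma/2)^j}{j!},\qquad
\phi_j(x)=\Big(\frac{2}{\pi f(x)\sqrt{1-x^2}}\Big)^{1/2}\cos\{jt^\circ+\alpha(t^\circ)\}+o(1)\ \text{ in }L_2(\PP).
\end{equation}
In particular, the eigengap exceeds $n^{-1/2}$ only for $j=O(\log n/\log\log n)$.

\section{Exact Estimation Effect from the Eigensystem}\label{sec:main}

Near $\pm1$, the wave in \eqref{eq:pop} oscillates faster than the sample can resolve. The empirical direction therefore lives on a shorter interval $I=[a,b]$. We define it by
\begin{equation}\label{eq:ends}
n\int_{I^c}\sqrt{\frac{y-a}{y-b}}\;d\PP(y)=n\int_{I^c}\sqrt{\frac{y-b}{y-a}}\;d\PP(y)=j,\qquad I^c=[-1,1]\setminus I .
\end{equation}
Lemma~\ref{lem:mean} provides a solution with $1-b\sim r^2/(8f_+^2)$ and $1+a\sim r^2/(8f_-^2)$, and we fix one. Observations in $I^c$ are called \emph{exterior}. Their expected number is of order $j^2/n$.

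Let $\rho=(b-a)/4$. Points $x\in I$ and $y\in I^c$ are written as
\[
x=\frac{a+b}2+2\rho\cos t,\quad t\in[0,\pi],\qquad\qquad y=\frac{a+b}2\pm2\rho\cosh\zeta(y),\quad\zeta(y)>0,
\]
and we set $\zeta=0$ on $I$. Define
\[
\beta(y,t)=\begin{cases}
\phantom{-}2\arctan\{\tanh(\zeta(y)/2)\cot(t/2)\},&y>b,\\
\phantom{-}0,&y\in I,\\
-2\arctan\{\tanh(\zeta(y)/2)\tan(t/2)\},&y<a,
\end{cases}
\qquad \psi(t)=jt+\sum_{i=1}^n\beta(X_i,t).
\]

\begin{theorem}\label{thm:main}
Let $j$ be admissible.
\begin{enumerate}
\item[(i)] If $j\le n^{3/5}$, then $\hat\lambda_j/\lambda_j\pto1$ and $\|\hat\phi_j-\phi_j\|_n\pto0$.
\item[(ii)] If $j\ge n^{3/5}$, then
\begin{equation}\label{eq:value}
\log\frac{\hat\lambda_j}{\lambda_j}=2j\log\frac{b-a}{2}+2\sum_{i=1}^n\zeta(X_i)+o_p(1),
\end{equation}
and $\|\hat\phi_j-\Phi_j\|_n\pto0$, where
\begin{equation}\label{eq:vector}
\Phi_j(x)=\Big(\frac{2}{\pi f(x)\sqrt{(b-x)(x-a)}}\Big)^{1/2}\cos\{\psi(t)+\alpha(t)\}\quad\text{for }a<x<b,
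\end{equation}
and $\Phi_j=0$ elsewhere.
\end{enumerate}
\end{theorem}

The split at $n^{3/5}$ is only a convenience of the proof. The remainder in \eqref{eq:value} vanishes even when the sum before it fluctuates by a power of $n$. The interior observations, which are almost the whole sample, appear in neither formula.

\begin{remark}
For a uniform covariate, \eqref{eq:ends} is solved by $b=-a=\sqrt{1-r^2}$. The first two terms on the right of \eqref{eq:value} then have mean $\int_0^j\log(1-u^2/n^2)\,du$. This agrees with the classical ratio $\prod_{l\le j}(1-l^2/n^2)$ between the squared norms of monic orthogonal polynomials for the midpoint grid and for the uniform law.
\end{remark}

\subsection{Bias of the Empirical Directions}

Put
\[
s_\pm=\frac{j^3}{24f_\pm^2\,n^2}.
\]

\begin{theorem}\label{thm:bias}
For every admissible $j$,
\[
\langle\hat\phi_j,\phi_j\rangle_n^2=e^{-s_+-s_-}+o_p(1),\qquad \hat\lambda_j/\lambda_j=e^{-s_+-s_-}+o_p(1).
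\]
If $j/n^{2/3}$ has a limit in $(0,\infty)$, then $\langle\hat\phi_j,\phi_{j+l}\rangle_n=S_l+o_p(1)$ for every fixed integer $l$. Here $S_l=0$ for $l<0$, and
\[
\sum_{l\ge0}S_lz^l=S(z):=\exp\Big\{-\frac{s_+}2\,\frac{1+z}{1-z}-\frac{s_-}2\,\frac{1-z}{1+z}\Big\}.
\]
\end{theorem}

Since $|S|=1$ almost everywhere on the unit circle, $\sum_lS_l^2=1$. At the first transition, the empirical direction is thus a mixture of population directions of equal or higher index, with nonrandom coefficients.

\subsection{Instability of the Empirical Directions}

Replace $X_1,\dots,X_k$ by independent copies, where $1\le k\le n/2$. Let $\tilde\phi_j$ be the $j$-th empirical direction of the new sample. We compare the two directions on the observations they share:
\[
O_{j,k}=\frac1{n-k}\sum_{i>k}\hat\phi_j(X_i)\,\tilde\phi_j(X_i).
\]

\begin{theorem}\label{thm:noise}
Let $j$ be admissible.
\begin{enumerate}
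\item[(i)] Suppose $k(j/n)^4\to\kappa\in[0,\infty]$. Then $O_{j,k}\pto1$ if $\kappa=0$, and $O_{j,k}\pto0$ if $\kappa=\infty$. Otherwise
\[
O_{j,k}\dto\frac1\pi\int_0^\pi\cos\Big(\xi_+\cot\frac t2-\xi_-\tan\frac t2\Big)dt,
\]
where $\xi_\pm\sim\mathcal N\big(0,\kappa/(32f_\pm^3)\big)$ are independent.
\item[(ii)] There are nonrandom numbers $\lambda_{j,n}$ and functions $\phi_{j,n}$ with the following properties. If $j=o(n^{3/4})$, then $\hat\lambda_j/\lambda_{j,n}\pto1$ and $\|\hat\phi_j-\phi_{j,n}\|_n\pto0$. If $\liminf j/n^{3/4}>0$, then
\[
\frac{n^{3/2}}{j^2}\log\frac{\hat\lambda_j}{\lambda_{j,n}}\dto\mathcal N\Big(0,\frac{f_+^{-3}+f_-^{-3}}{16}\Big).
\]
\end{enumerate}
\end{theorem}

Redrawing a bounded number of observations has no limiting effect anywhere in the admissible range. Redrawing half of them has none for $j=o(n^{3/4})$, although by \eqref{eq:pop} the eigengap is $\exp\{-(1+o(1))j\log j\}$.

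\begin{remark}
The asymptotic spectrum does not determine these limits. By \eqref{eq:pop}, the eigenvalues and eigengaps depend on $f$, to leading order, only through $\int_0^\pi\log f(\cos t)\,dt$. Two designs can share this integral and have very different $f_\pm$. Conversely, a change of $\gamma$ multiplies the $j$-th gap by a factor exponential in $j$ and leaves every limit above unchanged.
\end{remark}

\section{Consequences for Truncated Test Statistics}\label{sec:test}

As in the main analysis of Cui, Li and Song (2025), we take $\theta_0$ as known. Let $\varepsilon_i=g_n(X_i)+u_i$, where the $u_i$ are independent standard normal variables, independent of the covariates.

\begin{corollary}\label{cor:test}
Let $j$ and $J$ be admissible.
\begin{enumerate}
\item[(i)] If $g_n=A\phi_j/\sqrt n$ with $A$ fixed, then $(\bU_j^\top\be)^2$ is, given the covariates, noncentral $\chi^2_1$ with noncentrality $A^2e^{-s_+-s_-}+o_p(1)$.
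\item[(ii)] If $g_n$ is any nonrandom element of $\operatorname{span}(\phi_0,\dots,\phi_{J-1})$, then $\sum_{l<J}(\bU_l^\top\be)^2$ is, given the covariates, noncentral $\chi^2_J$ with noncentrality
\[
\sum_{i=1}^ng_n(X_i)^2-o_p\big(n\|g_n\|^2_{L_2(\PP)}\big).
\]
\end{enumerate}
\end{corollary}

A test based on $\phi_j$ itself has noncentrality $A^2+o_p(1)$ in case (i). Hence $e^{-s_+-s_-}$ is the relative efficiency of a single empirical component. In case (ii), $\sum_ig_n(X_i)^2$ is the largest noncentrality that any projection can achieve. The unweighted truncated statistic attains it to first order, even when most of its directions are individually inconsistent and unstable. Increasing $J$ still costs degrees of freedom, as it would with known eigenfunctions.

\begin{remark}
Eigenvalues of large index lie far below floating-point precision, so the corresponding $\bU_j$ cannot be obtained by a standard diagonalization of $\boldsymbol K$. By Theorem~\ref{thm:reduction}, the functions $e^{-\gamma x^2}\hat p_j$ are asymptotically equivalent. They can be computed by orthogonalization without forming $\boldsymbol K$.
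\end{remark}

\section{Conclusion}\label{sec:end}

For the Gaussian kernel and one covariate, the question of why and when empirical directions fail has the following answer.
\begin{enumerate}
\item The cause is a shortage of observations near the ends of the support. The mean effect of those observations rotates the directions from $j\asymp n^{2/3}$ on.
\item Their fluctuations make the directions unstable from $j\asymp n^{3/4}$ on. Between the two orders, a stability check such as $O_{j,k}$ would approve a direction that is asymptotically orthogonal to its population counterpart.
\item These effects limit the interpretation of individual components. They do not reduce the signal retained by the unweighted truncated statistic in Corollary~\ref{cor:test}.
\end{enumerate}
We have not treated indices proportional to $n$, several covariates, or other kernels. In particular, our results do not address the gains from truncation that Cui, Li and Song (2025) report with ten and twenty covariates.

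\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adcock, B., Platte, R. B. and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. \emph{IMA J. Numer. Anal.} 39.
\item Bae, E. and Polonik, W. (2026). First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.
\item Baik, J., Kriecherbauer, T., McLaughlin, K. and Miller, P. (2007). \emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}. Princeton University Press.
\item Barthelm\'e, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42.
\item Barzilai, D. and Shamir, O. (2024). Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.
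\item Belkin, M. (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20.
\item Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. \emph{Probab. Theory Related Fields} 177.
\item Braun, M. L. (2006). Accurate error bounds for the eigenvalues of the kernel matrix. \emph{J. Mach. Learn. Res.} 7.
\item Breuer, J. and Duits, M. (2014). The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. \emph{Adv. Math.} 265.
\item Cohen, A., Davenport, M. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13.
\item Cui, R., Li, Y. and Song, X. (2025). Finite-sample distortion in kernel specification tests: A perturbation analysis of empirical directional components. arXiv:2506.04900.
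\item Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.} 72.
\item Durbin, J. and Knott, M. (1972). Components of Cram\'er--von Mises statistics I. \emph{J. Roy. Statist. Soc. B} 34.
\item Escanciano, J. C. (2009). On the lack of power of omnibus specification tests. \emph{Econometric Theory} 25.
\item Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412.
\item Koltchinskii, V. and Gin\'e, E. (2000). Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6.
\item Macdonald, I. G. (1995). \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press.
\item Muandet, K., Jitkrittum, W. and K\"ubler, J. (2020). Kernel conditional moment test via maximum moment restriction. \emph{UAI}.
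\item Peherstorfer, F. and Yuditskii, P. (2001). Asymptotics of orthonormal polynomials in the presence of a denumerable set of mass points. \emph{Proc. Amer. Math. Soc.} 129.
\item Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.} 187.
\item Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. \emph{Ann. of Math.} 165.
\item Rosasco, L., Belkin, M. and De Vito, E. (2010). On learning with integral operators. \emph{J. Mach. Learn. Res.} 11.
\item Stankewitz, B. and Wahl, M. (2026). Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25.
\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
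\end{list}}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Useful Known Results}

\begin{lemma}[Szeg\H o, 1975, Chapter XII]\label{lem:szego}
Under Assumption~\ref{as:design}, $4^jh_j\to2D(0)^2$, and
\[
p_j(\cos t)-\sqrt{2/W(t)}\,\cos\{jt+\alpha(t)\}\to0\quad\text{in }L_2(\mu).
\]
The empirical distribution of the zeros of $q_j$ converges to the arcsine law.
\end{lemma}

\begin{lemma}[see Breuer and Duits, 2014]\label{lem:ope}
Let $\mu$ be a finite measure on $[-1,1]$ with at least $j$ support points. Let $\Delta(\bx)$ be the Vandermonde determinant of $\bx\in[-1,1]^j$, and let $\Pi$ be the projection onto $\mathcal P_{j-1}$ in $L_2(\mu)$. Then
\[
d\mathbb V=\frac{\Delta(\bx)^2\,d\mu^{\otimes j}}{j!\,h_0\cdots h_{j-1}}
\]
is a probability measure. For bounded $g$, the statistic $\sum_ig(x_i)$ has mean $\operatorname{tr}(\Pi g\Pi)$ and variance $\|(1-\Pi)g\Pi\|_{\rm HS}^2$ under $\mathbb V$.
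\end{lemma}

\begin{lemma}[Macdonald, 1995, Section I.4]\label{lem:cauchy}
Let $\mathsf s_\omega$ be the Schur polynomial of a partition $\omega$ with at most $j$ parts. If $|u|\max_i|x_i|\max_i|y_i|<1$, then
\[
\sum_\omega u^{|\omega|}\mathsf s_\omega(\bx)\mathsf s_\omega(\by)=\exp\Big\{\sum_{l\ge1}\frac{u^l}{l}\Big(\sum_ix_i^l\Big)\Big(\sum_iy_i^l\Big)\Big\}.
\]
\end{lemma}

\begin{lemma}[from Tropp, 2012, Theorem 1.4]\label{lem:tropp}
Let $v_1,\dots,v_n$ be i.i.d.\ vectors of dimension at most $n$, with $\|v_1\|^2\le L\le n/\ell$ and $\|\EE v_1v_1^\top\|_{\rm op}\le C$. With probability tending to one, $\|n^{-1}\sum_iv_iv_i^\top-\EE v_1v_1^\top\|_{\rm op}\le C'\sqrt{L\ell/n}$.
\end{lemma}

We also use two standard facts about the Hardy space $\mathbb H^2$ of the disc. Polynomial multiples of an outer function are dense in $\mathbb H^2$. Analytic functions that are bounded by one and tend to one at the origin tend to one in $\mathbb H^2$.

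\section{Boundary Layers and a Sampling Inequality}\label{app:layers}

In this appendix $n^{3/5}\le j\le n/\ell^{32}$. Put
\[
M=\Big(\frac{j^2}n\Big)^{1/4}\ge n^{1/20},\qquad t_0=\frac M{\sqrt n}=\frac rM,\qquad \eta=\frac1{\ell\sqrt n},\qquad R(u)=\frac r{t_0+u}.
\]
Write $\bar t=\min(t,\pi-t)$ and $d(z)=\min(|1-z|,|1+z|)$. Let
\[
x(z)=\frac{a+b}2+\rho\,(z+z^{-1}),\qquad x_t=x(e^{\ii t}).
\]
A point $y\in I^c$ equals $x(z(y))$ with $z(y)=\pm e^{-\zeta(y)}$. For exterior $X_i$, write $z_i=z(X_i)$ and $\zeta_i=\zeta(X_i)$. Sums and products involving $z_i$ or $\zeta_i$ run over the exterior observations. Define
\[
B_w(z)=\operatorname{sgn}(w)\frac{w-z}{1-wz},\qquad B=\prod_iB_{z_i},\qquad
\hat\Lambda(t)=\sum_i\frac{1-z_i^2}{1-2z_i\cos t+z_i^2},\qquad\Lambda=\EE\hat\Lambda .
\]
Direct calculation gives
\begin{equation}\label{eq:phase}
e^{-\ii jt}B(e^{\ii t})=e^{-\ii\psi(t)},\qquad\psi'=j-\hat\Lambda,\qquad B(0)=e^{-\sum_i\zeta_i}.
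\end{equation}
Equations \eqref{eq:ends} say that $\Lambda(0)=\Lambda(\pi)=j$. Finally, let $F(u)=2\rho f\big(\frac{a+b}2+2\rho u\big)$. The angles $t$ of the interior observations have intensity $\nu(t)=nF(\cos t)\sin t$. On each side, the $\zeta_i$ have intensity $nF(\pm\cosh u)\sinh u\le Cnu$ on $(0,Z_\pm]$, where $Z_\pm=\zeta(\pm1)$.

\subsection{Estimates for the Exterior Observations}

\begin{lemma}\label{lem:mean}
Equations \eqref{eq:ends} have a solution with $Z_\pm=\frac r{2f_\pm}\{1+O(r^2)\}$. For this solution,
\begin{equation}\label{eq:slack}
cn\min(\bar t,r)\le j-\Lambda(t)\le\pi\nu(t)-\frac{cn\bar t^{\,2}}{r+\bar t},\qquad0\le t\le\pi,
\end{equation}
and, for $y\in I^c$,
\begin{equation}\label{eq:V}
V(y):=j\zeta(y)+n\int_{I^c}\log|B_{z(y')}(z(y))|\,d\PP(y')\ge\frac{cn\,\zeta(y)^3}r .
\end{equation}
\end{lemma}

\begin{proof}
The pair $(Z_+,Z_-)$ determines $I$ continuously, and $\rho=1/(\cosh Z_++\cosh Z_-)$. We have
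\[
\Lambda(t)=n\sum_\pm\int_0^{Z_\pm}\frac{F(\pm\cosh u)\sinh^2u}{\cosh u\mp\cos t}\,du .
\]
For $Z_\pm=O(r)$, this gives $\Lambda(0)=2nf_+Z_++O(nr^3)$ and $\Lambda(\pi)=2nf_-Z_-+O(nr^3)$. The Poincar\'e--Miranda theorem on the rectangle $r/(4f_\pm)\le Z_\pm\le r/f_\pm$ yields the solution.

Let $t\le\pi/2$; the other half is symmetric. The left layer contributes $O(nr^3t^2)$ to $\Lambda(0)-\Lambda(t)$. The right layer contributes
\[
n\int_0^{Z_+}F(\cosh u)\Big\{1-\cos t+\frac{\sin^2t}{\cosh u-\cos t}\Big\}du .
\]
Since $|F(\cosh u)-F(\cos t)|\le C(\cosh u-\cos t)$, integration gives
\[
j-\Lambda(t)=2\nu(t)\arctan\frac{\tanh(Z_+/2)}{\tan(t/2)}+O(nrt^2).
\]
The main term falls short of $\pi\nu(t)$ by at least $cnt^2/(r+t)$, which proves the upper bound in \eqref{eq:slack}. The same formula proves the lower bound for $\bar t\le r$. It extends to $\bar t\ge r$ because $\Lambda$ is convex as a function of $\cos t$.

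For \eqref{eq:V}, take $y>b$ and regard $V$ as a function of $\zeta=\zeta(y)$, with $V(0)=0$. Let
\[
G(\zeta,u)=-\log|B_{e^{-u}}(e^{-\zeta})|=\log\Big|\frac{\sinh\{(\zeta+u)/2\}}{\sinh\{(\zeta-u)/2\}}\Big|,\qquad
\partial_\zeta G=\frac{\sinh u}{\cosh u-\cosh\zeta}.
\]
The function $G$ is symmetric and vanishes at $u=0$. For a point of the left layer, the corresponding derivative is $\sinh u/(\cosh u+\cosh\zeta)$, which is largest at $\zeta=0$. Substituting $j=\Lambda(0)$ and then using the Lipschitz property, we obtain
\begin{align*}
V'(\zeta)&\ge n\;{\rm p.v.}\!\int_0^{Z_+}F(\cosh u)\Big\{1-\cosh\zeta+\frac{\sinh^2\zeta}{\cosh\zeta-\cosh u}\Big\}du\\
&=nF(\cosh\zeta)\sinh\zeta\;G(\zeta,Z_+)+O(nr\zeta^2).
\end{align*}
Since $G(\zeta,Z_+)\ge\zeta\coth(Z_+/2)$ for $\zeta<Z_+$, we get $V'(\zeta)\ge cn\zeta^2/r$. Integrating proves \eqref{eq:V}.
\end{proof}

\begin{lemma}\label{lem:sample}
With probability tending to one, the following hold together.
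\begin{enumerate}
\item[(a)] Every interval $A$ contains at least $n\PP(A)-C\sqrt{\ell n\PP(A)}-C\ell$ observations.
\item[(b)] The observations are at least $n^{-3}$ apart, $\min_i\zeta_i\ge5\eta$, and $\eta^2\sum_i\zeta_i^{-2}\le1$.
\item[(c)] $\sup_t|\hat\Lambda(t)-\Lambda(t)|\le C\ell^2\sqrt n$.
\item[(d)] For every exterior $X_i$, we have $V_i:=j\zeta_i+\sum_{l\ne i}\log|B_{z_l}(z_i)|\ge M/2-\ell^3R(\zeta_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of order $i/n$.

(b) The first two claims fail with probabilities $O(1/n)$ and $O(n\eta^2)$. For the third, the sum restricted to $\zeta_i\ge5\eta$ has mean $O(n\ell)$, and $n\ell\eta^2\to0$.

(c) Each term of $\hat\Lambda$ is at most $C/\zeta_i$. Removing the terms with $\zeta_i<5\eta$ changes the mean by $O(n\eta)$ and, under (b), does not change the sum. The remaining terms are at most $C\ell\sqrt n$, and their total variance is $O(n\ell)$. Bernstein's inequality gives the bound at a fixed $t$ with probability $1-n^{-10}$. The truncated sum is Lipschitz in $t$ with constant at most $n^3$, so a union bound over a grid suffices.

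(d) Condition on an exterior $X_i$ with $\zeta_i\ge5\eta$. Under (b), the terms $-\log|B_{z_l}(z_i)|$ are at most $4\ell$. Truncate them at that level, which can only lower their means. Terms from the opposite layer are at most $\zeta_i$. For the same layer, $G(\zeta,u)\le C\log|(\zeta+u)/(\zeta-u)|$, so $\int G(\zeta_i,u)^2u\,du\le C\ell\zeta_i^2$. The total variance is therefore at most $Cn\ell\zeta_i^2$. Bernstein's inequality, a union bound and \eqref{eq:V} give, with $v=\zeta_i/t_0$,
\[
V_i\ge cn\zeta_i^3/r-C\ell\sqrt n\,\zeta_i-C\ell^2=M(cv^3-C\ell v)-C\ell^2 .
\]
Finally, $R(\zeta_i)=M/(1+v)$, and $cv^3-C\ell v+\ell^3/(1+v)\ge1$ for all $v\ge0$.
\end{proof}

Within a distance of about $t_0$ from $z=\pm1$, sampling noise exceeds the margins in \eqref{eq:slack} and \eqref{eq:V}. We compensate with a damping function. Let $\mathcal T=\{2^i\ell^4t_0:i\ge0\}\cap(0,1]$ and
\[
H(z)=\ell^{10}r\sum_{u\in\mathcal T}\Big(\frac1{1+u-z}+\frac1{1+u+z}\Big).
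\]
For $|z|\le e^\eta$ and $u\in\mathcal T$, we have $\re(1+u\mp z)\ge u/2$. Hence every summand has positive real part. Keeping one with $u\asymp\ell^4t_0+d(z)$ gives the lower bound below, and summing over $\mathcal T$ gives the upper bounds. For $|z|\le e^\eta$,
\begin{equation}\label{eq:H}
c\ell^6R(d(z))\le\re H(z)\le C\ell^6M,\qquad|H'(z)|\le C\ell^2\sqrt n,\qquad H(0)\le C\ell^{11}r\to0 .
\end{equation}

\subsection{The Sampling Inequality}

\begin{lemma}\label{lem:crude}
On the event of Lemma~\ref{lem:sample}, for all $p\in\mathcal P_j$ and $t\in[0,\pi]$,
\[
|p(x_t)|\le\|p\|_{L_2(\mu_n)}\exp\{2\re H(e^{\ii t})+C\ell^5\}.
\]
\end{lemma}

\begin{proof}
We interpolate $p$ at all $m$ exterior observations and at $j+1-m$ chosen interior ones.

\emph{Step 1: a target density.} Let
\[
\pi\sigma(t)=j-\hat\Lambda(t)-\re\{e^{\ii t}H'(e^{\ii t})\},\qquad\text{so that}\quad\int_0^\pi\sigma=j-m .
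\]
We have $|x(z)-x(w)|=\rho|z-w||1-zw|/|zw|$. In particular,
\[
\log|x(z)-x_t|=\log\frac\rho{|z|}-2\sum_{l\ge1}\frac{\re z^l}{l}\cos lt .
\]
The $i$-th term of $\hat\Lambda$ equals $1+2\sum_{l\ge1}z_i^l\cos lt$. Integrating termwise gives, for $0<|z|\le1$,
\begin{equation}\label{eq:potential}
\sum_{X_i\notin I}\log|x(z)-X_i|+\int_0^\pi\log|x(z)-x_t|\,\sigma(t)\,dt=\varkappa-j\log|z|+\log|B(z)|+\re H(z),
\end{equation}
where $\varkappa$ does not depend on $z$.

By Lemma~\ref{lem:sample}(c) and \eqref{eq:H}, $\pi\sigma=j-\Lambda+O(\ell^2\sqrt n)$. Hence \eqref{eq:slack} shows that the negative and positive parts of $\sigma$ satisfy
\[
\int_0^\pi\sigma^-\le C\ell^4,\qquad\sigma^+(t)\le\nu(t)-\frac{cn\bar t^{\,2}}{r+\bar t}+C\ell^2\sqrt n .
\]

\emph{Step 2: choice of nodes.} For $t\le\pi/2$, let $A(t)$ count the observations with angle in $(0,t]$. Put $\Gamma(t)=\int_0^t\sigma^+$ and
\[
N(t)=\min_{0\le u\le t}\{\lfloor\Gamma(u)\rfloor+A(t)-A(u)\}.
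\]
This function is integer valued and nondecreasing, and its increments do not exceed those of $A$. It therefore counts a subset of the observations. By Lemma~\ref{lem:sample}(a), with $v=t-u$,
\[
0\le\Gamma(t)-N(t)\le C\ell+\sup_{0\le v\le t}\Big\{C\sqrt{\ell ntv}+C\ell^2\sqrt n\,v-\frac{cnt^2v}{r+t}\Big\}.
\]
Suppose $t\ge C_1\ell t_0$, with $C_1$ large. Half of the negative term absorbs the middle term, and maximizing over $v$ bounds the right side by $C\ell(1+r/t)$. If $t\le C_1\ell t_0$, the right side is at most $C\ell^3M\le C\ell^4R(t)$.

Do the same on $[\pi/2,\pi]$, starting from $\pi$. Then add or delete $O(\ell^4)$ interior observations, so that exactly $j-m$ are selected. Let $\mathcal E(t)$ be the number of selected angles in $[0,t]$ minus $\int_0^t\sigma$. Then
\[
\mathcal E(0)=\mathcal E(\pi)=0,\qquad|\mathcal E(t)|\le C\ell^4\{1+R(\bar t)\}.
\]

\emph{Step 3: the potential of the nodes.} Let $L(x,y)=\log\max(|x-y|,n^{-4})$. Fix $x=x(z)\in[-1,1]$ and write $d=d(z)$. Replacing $\log|x-x_t|$ by $L(x,x_t)$ changes the integral in \eqref{eq:potential} by $O(1/n)$, since $|\sigma|\le n$. Integration by parts then gives
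\begin{equation}\label{eq:error}
\begin{aligned}
\Big|\sum_{y\ \rm selected}L(x,y)-\int_0^\pi\log|x-x_t|\,\sigma(t)\,dt\Big|
&\le1+\int_0^\pi|\mathcal E(t)|\,|\partial_tL(x,x_t)|\,dt\\
&\le C\ell^5\{1+R(d)\}.
\end{aligned}
\end{equation}
To verify the last bound, split the integral. Where $\bar t\ge d/2$, we have $R(\bar t)\le2R(d)$, and $L(x,x_t)$ has total variation $O(\ell)$. Where $\bar t<d/2$, we have $|x-x_t|\ge3\rho d^2/4$. There $|\partial_tL|\le C\bar t/d^2$, while $\bar tR(\bar t)\le dR(d)$.

\emph{Step 4: interpolation.} Take as nodes the exterior observations, the selected ones, and one further interior observation. Let $\Omega$ be the monic polynomial with these $j+1$ zeros. Adding or omitting one term $L(x,y)$ costs $O(\ell)$. By \eqref{eq:H}--\eqref{eq:error}, for every node $y$,
\[
\log\Big|\frac{\Omega(x_t)}{x_t-y}\Big|\le\varkappa+2\re H(e^{\ii t})+C\ell^5 .
\]
Distinct nodes are at least $n^{-3}$ apart, so $L$ agrees with the logarithm on them. At an interior node $y=x(z)$, this gives
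\[
\log|\Omega'(y)|\ge\varkappa+\re H(z)-C\ell^5\{1+R(d(z))\}\ge\varkappa-C\ell^5 .
\]
At an exterior node, the middle expression has the additional terms $V_i+\log|B_{z_i}'(z_i)/x'(z_i)|$. The logarithm is nonnegative, and $V_i\ge-\ell^3R(d(z_i))$ because $d(z_i)\le\zeta_i$. So the same lower bound holds. Since $|p(y)|\le e^\gamma\sqrt n\,\|p\|_{L_2(\mu_n)}$ at every node, Lagrange's formula proves the lemma.
\end{proof}

Let $D_n=D\,\Theta\,e^{-2H}$. Here $\Theta$ is the outer function with $\Theta(0)>0$ whose modulus at $e^{\pm\ii t}$ is $e^{-\ell^6}$ for $\bar t<\ell^{-7}$ and $1$ otherwise. Both $\Theta$ and $e^{-2H}$ are bounded by one and tend to one at the origin. Hence $D_n\to D$ in $\mathbb H^2$.

\begin{lemma}\label{lem:sampling}
With probability tending to one, uniformly over $p\in\mathcal P_j$,
\[
\frac1\pi\int_0^\pi p(x_t)^2\,|D_n(e^{\ii t})|^2dt\le\{1+o(1)\}\,\|p\|^2_{L_2(\mu_n)} .
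\]
\end{lemma}

\begin{proof}
Let $\|p\|_{L_2(\mu_n)}=1$ and $\delta=\ell^{-15}$. By Lemma~\ref{lem:crude}, the set $\bar t<\ell^{-7}$ contributes $o(1)$. Elsewhere, $|x_t|\le1-3\delta$ and $|D_n|^2\le W$. Uniformly in $t$,
\begin{equation}\label{eq:density}
d\mu(x_t)=\{1+o(1)\}\,W(t)\,dt/\pi .
\end{equation}
It is therefore enough to show that $\int_{|x|\le1-3\delta}p^2d\mu\le1+o(1)$.

Let $\chi(x)$ be the probability that an average of $j$ independent signs with mean $x$ has modulus at most $1-2\delta$. Then $\chi\in\mathcal P_j$ and $0\le\chi\le1$ on $[-1,1]$. By Hoeffding's inequality, $\chi\ge1-2e^{-j\delta^2/2}$ for $|x|\le1-3\delta$, and $\chi\le e^{-j\delta^2/2}$ for $1-\delta\le|x|\le1$.

Lemma~\ref{lem:crude} and the maximum principle for $z^jp(x(z))$ give
\[
\max_{[-1,1]}|p|\le\exp(Cjr+C\ell^6M)\le e^{C'jr},
\]
because $jr=M^4$. Since $r=o(\delta^2)$, the polynomial $P=\chi p$ is $o(1)$ on $1-\delta\le|x|\le1$.

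We now use a matrix concentration argument of the kind in Cohen, Davenport and Leviatan (2013). Apply Lemma~\ref{lem:tropp} to $e^{-\gamma x^2}(1,\sqrt2T_1(x),\dots,\sqrt2T_{2j}(x))$, where the $T_l$ are the Chebyshev polynomials. The first inequality below then holds simultaneously on $\mathcal P_{2j}$, and the second holds for our $P$:
\[
\Big|\int P^2d(\mu_n-\mu)\Big|\le C\sqrt{r\ell}\int_{-1}^1\frac{P^2\,dx}{\sqrt{1-x^2}}\le C\sqrt{\frac{r\ell}\delta}\int P^2d\mu+o(1).
\]
As $r\ell/\delta\to0$ and $\int P^2d\mu_n\le1$, we get $\int P^2d\mu\le1+o(1)$. The lower bound on $\chi$ finishes the proof.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:reduction}}

The integral operator is unitarily equivalent to the operator $\mathcal L$ with kernel $e^{2\gamma xy}$ on $L_2(\mu)$. The exterior power $\wedge^j\mathcal L$ acts on antisymmetric functions of $j$ variables, with kernel $\det(e^{2\gamma x_iy_l})/j!$. Its largest eigenvalue is $\lambda_0\cdots\lambda_{j-1}$. Division by $\Delta$ turns it into the operator on symmetric functions in $L_2(\mathbb V)$ with kernel
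\[
\Big(\prod_{l<j}\tau_lh_l\Big)\,\mathcal I(\bx,\by),\qquad
\mathcal I(\bx,\by)=\frac{\det(e^{2\gamma x_iy_l})}{\Delta(\bx)\Delta(\by)\prod_{l<j}\tau_l}.
\]
The function $\mathcal I$ is the Harish-Chandra--Itzykson--Zuber integral. We show that it is asymptotically constant under $\mathbb V\otimes\mathbb V$.

Let $\bar x$ and $v(\bx)$ be the mean and variance of the coordinates of $\bx$, and let $\bx^\circ$ be the centered vector. Centering and the Cauchy--Binet formula give
\[
\mathcal I(\bx,\by)=e^{2\gamma j\bar x\bar y}\sum_\omega\frac{(2\gamma)^{|\omega|}}{(j)_\omega}\,\mathsf s_\omega(\bx^\circ)\mathsf s_\omega(\by^\circ),\qquad(j)_\omega=\prod_{(i,l)\in\omega}(j+l-i).
\]
For fixed $\omega$, we have $(j)_\omega\sim j^{|\omega|}$. A column of length $L\le j$ contributes at least $j!/(j-L)!\ge(j/e)^L$ to the product, so always $(j)_\omega\ge(j/e)^{|\omega|}$. The coordinates of $\bx^\circ$ sum to zero. Hence Lemma~\ref{lem:cauchy} gives, for fixed $w$ and uniformly in $\bx,\by$,
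\[
\sum_\omega(w/j)^{|\omega|}\mathsf s_\omega(\bx^\circ)\mathsf s_\omega(\by^\circ)=\exp\{w^2v(\bx)v(\by)/2+O(1/j)\}.
\]
Take $w=4e\gamma$ and $\by=\bx$, and apply the Cauchy--Schwarz inequality. This shows that the terms with $|\omega|\ge K$ have absolute sum $O(2^{-K})$, both in the series for $\mathcal I$ and in the last series with $w=2\gamma$. Comparing these two series term by term, we obtain uniformly
\begin{equation}\label{eq:hciz}
\mathcal I(\bx,\by)=\exp\{2\gamma j\bar x\bar y+2\gamma^2v(\bx)v(\by)+o(1)\}.
\end{equation}

Let $m_j=j^{-1}\sum_{l<j}\int xp_l^2d\mu$ and $v_j=j^{-1}\sum_{l<j}\int x^2p_l^2d\mu$. The zeros of $q_j$ are the eigenvalues of $\Pi x\Pi$ on $\mathcal P_{j-1}$, so $m_j\to0$ by hypothesis. The operator $(1-\Pi)x^l\Pi$ has rank at most $l$ and norm at most one. By Lemma~\ref{lem:ope}, $\sum_ix_i^l$ has variance at most $l$. In particular, $v(\bx)-v_j\to0$ in $\mathbb V$-probability.

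Put $\xi(\bx)=j(\bar x-m_j)$. Tilting $\mathbb V$ by $e^{u\xi}$ amounts to replacing $\mu$ by $e^{ux}\mu$, so the tilted variance of $\xi$ is also at most one. Hence $\int e^{u\xi}d\mathbb V\le e^{u^2/2}$ for all real $u$. Moreover,
\[
j\bar x\bar y=jm_j^2+m_j\{\xi(\bx)+\xi(\by)\}+\xi(\bx)\xi(\by)/j .
\]
Let $A_j=\exp(2\gamma jm_j^2+2\gamma^2v_j^2)$. By \eqref{eq:hciz}, $\mathcal I/A_j\to1$ in probability. The sub-Gaussian bound makes its fourth moment bounded, so the convergence holds in $L_2(\mathbb V\otimes\mathbb V)$.

Thus $\wedge^j\mathcal L$, divided by $A_j\prod_{l<j}\tau_lh_l$, is within $o(1)$ in norm of the projection onto $p_0\wedge\dots\wedge p_{j-1}$. Comparing largest eigenvalues gives
\[
\lambda_0\cdots\lambda_{j-1}\sim A_j\prod_{l<j}\tau_lh_l .
\]
Comparing leading eigenvectors gives $\prod_l\cos^2\vartheta_l\to1$, where the $\vartheta_l$ are the principal angles between the ranges of $\mathcal Q_j$ and $\mathcal Q_j^\circ$. Therefore $\|\mathcal Q_j-\mathcal Q_j^\circ\|_{\rm HS}^2=2\sum_l\sin^2\vartheta_l\to0$.

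Finally, $|(j+1)m_{j+1}-jm_j|\le1$ and $|v_{j+1}-v_j|\le1/j$. So $m_{j+1}\to0$ and $A_{j+1}/A_j\to1$, and the same conclusions hold for $j+1$. Dividing the two products and subtracting the two projections completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with $j\ge n^{3/5}$ and record two facts.

\begin{enumerate}
\item[(F1)] Given the indices and values of the exterior observations, the others are i.i.d.\ with law $\PP(\cdot\mid I)$. Suppose $g$ is determined by the exterior observations and $|g(x)|\le C/\sqrt{(b-x)(x-a)}$. Then $n^{-1}\sum_{X_i\in I}g(X_i)=\int_Ig\,d\PP+o_p(1)$, by uniform integrability.
\item[(F2)] On compact subsets of $(0,\pi)$, both $\hat\Lambda$ and $\hat\Lambda'$ are $O(\sum_i\zeta_i)=O_p(nr^3)=o_p(j)$. By \eqref{eq:phase} and integration by parts, $\int_0^\pi ge^{2\ii\psi}dt\pto0$ for smooth $g$ with compact support in $(0,\pi)$. By approximation, this holds for every integrable $g$.
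\end{enumerate}
We work on the events of Lemmas~\ref{lem:sample} and~\ref{lem:sampling}.

\emph{Step 1: a lower bound for $\hat h_j$.} Apply the residue theorem to $z^{j-1}\hat q_j(x(z))D_n(z)/B(z)$ in the unit disc. By \eqref{eq:phase} and conjugate symmetry,
\begin{equation}\label{eq:dual}
\frac1\pi\int_0^\pi\hat q_j(x_t)\re\{e^{\ii\psi(t)}D_n(e^{\ii t})\}\,dt=\frac{\rho^jD_n(0)}{B(0)}+\sum_i\frac{\hat q_j(X_i)\,z_i^{j-1}D_n(z_i)}{B'(z_i)} .
\end{equation}
By Lemma~\ref{lem:sample}(d) and \eqref{eq:H}, the $i$-th summand has modulus at most
\[
C\sqrt{n\hat h_j}\,\exp\{-V_i-2H(z_i)\}\le C\sqrt{n\hat h_j}\,e^{-M/2}.
\]
The sum is therefore $o(\hat h_j^{1/2})$. Since $D_n\to D$, fact (F2) gives $\pi^{-1}\int_0^\pi\cos^2(\psi+\arg D_n)\,dt\pto1/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sampling}, the left side of \eqref{eq:dual} is at most $\{1+o_p(1)\}(\hat h_j/2)^{1/2}$. Hence
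\begin{equation}\label{eq:lower}
\hat h_j\ge\{1-o_p(1)\}\,2D(0)^2\rho^{2j}B(0)^{-2}.
\end{equation}

\emph{Step 2: a polynomial that nearly attains the bound.} Fix $\epsilon\in(0,1)$ and a real polynomial $Q$ with $\|QD-1\|_{\mathbb H^2}\le\epsilon$. The function
\[
\Psi(z)=z^{-j}B(z)e^{-H(z)}Q(z)=\sum_{l\ge-j}\Psi_lz^l
\]
is analytic for $0<|z|\le e^\eta$. We show that it is very small on $|z|=e^\eta$. For $z_i=\pm e^{-\zeta_i}$,
\[
\log|B_{z_i}(e^{\eta+\ii t})|=\operatorname{artanh}\frac{\sinh\zeta_i\sinh\eta}{\cosh\zeta_i\cosh\eta\mp\cos t}.
\]
The argument is at most $\sinh\eta$ times the $i$-th term of $\hat\Lambda(t)$. It is also at most $\min(1/2,C\eta/\zeta_i)$. Use $\operatorname{artanh}u\le u+u^2$ on $[0,1/2]$, Lemma~\ref{lem:sample}(b),(c), and \eqref{eq:slack}. For $z=e^{\eta+\ii t}$, these give
\[
\log|z^{-j}B(z)|\le-\eta\{j-\Lambda(t)\}+C\ell\le-\frac{c\sqrt n\min(\bar t,r)}\ell+C\ell .
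\]
For $\bar t\ge t_0$, this is at most $-cM/\ell$. For $\bar t\le t_0$, we have $\re H(z)\ge M$ by \eqref{eq:H}. Thus $|\Psi|\le e^{-cM/\ell}$ on the circle $|z|=e^\eta$, and
\begin{equation}\label{eq:coef}
|\Psi_l|\le e^{-cM/\ell}e^{-\eta l}\qquad\text{for all }l .
\end{equation}

Define $p^*\in\mathcal P_j$ by $p^*(x(z))=\sum_{l=1}^j\Psi_{-l}(z^l+z^{-l})$. Its leading coefficient is $B(0)e^{-H(0)}Q(0)\rho^{-j}$. By \eqref{eq:coef}, $p^*(x_t)=2\re\Psi(e^{\ii t})+o(1)$ uniformly in $t$. At an exterior observation, $\Psi(z_i)=0$ and $|z_i|\le e^{-5\eta}$. So, uniformly in $i$,
\[
p^*(X_i)=\sum_{l=1}^j\Psi_{-l}z_i^l-\sum_{l\ge0}\Psi_lz_i^l=o(1).
\]
Now (F1), (F2), \eqref{eq:density} and $e^{-H}\to1$ in $\mathbb H^2$ give
\[
\|p^*\|_{L_2(\mu_n)}^2=2\|QD\|_{\mathbb H^2}^2+o_p(1).
\]
Dividing by the squared leading coefficient bounds $\hat h_j$ from above. Since $|Q(0)D(0)-1|\le\epsilon$ and $\epsilon$ is arbitrary, this bound matches \eqref{eq:lower}:
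\begin{equation}\label{eq:norm}
\hat h_j=\{1+o_p(1)\}\,2D(0)^2\rho^{2j}B(0)^{-2}.
\end{equation}

\emph{Step 3: the orthonormal polynomial.} The inner product of $p^*$ and $\hat p_j$ is the leading coefficient of $p^*$ times $\hat h_j^{1/2}$. By \eqref{eq:norm}, it equals $\sqrt2\,Q(0)D(0)+o_p(1)$. Therefore
\[
\|\hat p_j-p^*/\sqrt2\|_{L_2(\mu_n)}^2=\|QD-1\|_{\mathbb H^2}^2+o_p(1)\le\epsilon^2+o_p(1).
\]
On the sample, $p^*/\sqrt2$ differs from $\sqrt{2/W}\cos(\psi+\alpha)\mathbf 1_I$ by
\[
\sqrt2\,\re\{e^{-\ii\psi}(Qe^{-H}-1/D)\}\mathbf 1_I+o(1).
\]
By \eqref{eq:density}, the first term has conditional expected squared norm at most $3\epsilon^2$. Letting $\epsilon\to0$ yields
\begin{equation}\label{eq:poly}
\big\|\hat p_j-\sqrt{2/W}\cos(\psi+\alpha)\mathbf 1_I\big\|_{L_2(\mu_n)}\pto0 .
\end{equation}

\emph{Step 4: smaller indices.} Let $j\le n^{3/5}$. Use the interval $I$ and the function $D_n$ belonging to $\lceil n^{3/5}\rceil$, so that Lemma~\ref{lem:sampling} applies to $\mathcal P_j$. Identity \eqref{eq:dual} holds with $B=1$, $\psi(t)=jt$ and no sum. Since $(2\rho)^j=1+O(n^{-1/5})$, the argument of Step 1 and Lemma~\ref{lem:szego} give $\hat h_j/h_j\ge1-o_p(1)$. On the other hand,
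\[
\|q_j\|^2_{L_2(\mu_n)}=\hat h_j+\|q_j-\hat q_j\|^2_{L_2(\mu_n)}
\]
has expectation $h_j$. It follows that $\hat h_j/h_j\pto1$ and $\|\hat p_j-p_j\|_{L_2(\mu_n)}\pto0$.

\emph{Step 5: return to the kernel.} We check the hypothesis of Theorem~\ref{thm:reduction} for $\PP_n$, in both ranges of $j$. The monic Chebyshev polynomial shows that $\hat h_j\le4^{1-j}$. By Lemma~\ref{lem:sampling}, $(2z)^j\hat q_j(x(z))D_n(z)$ is then bounded in $\mathbb H^2$. Fix a real $z$ with $0<|z|<1/4$. We have $D_n(z)\to D(z)\ne0$ and $2zx(z)\to1+z^2$. So the zeros $y_1,\dots,y_j\in[-1,1]$ of $\hat q_j$ satisfy
\[
\frac1j\sum_{l=1}^j\log(1-2zy_l+z^2)\le o(1).
\]
Using both signs of $z$ gives $|j^{-1}\sum_ly_l|\le C|z|+o(1)$. As $z$ is arbitrary, the average of the zeros tends to zero in probability.

Theorem~\ref{thm:reduction} now gives $\hat\lambda_j/\lambda_j=\{1+o_p(1)\}\hat h_j/h_j$ and $\|\hat\phi_j-e^{-\gamma x^2}\hat p_j\|_n\pto0$. By Markov's inequality, it also gives $\|\phi_j-e^{-\gamma x^2}p_j\|_n\pto0$. Part (i) follows from Step 4. Formula \eqref{eq:value} follows from \eqref{eq:norm}, \eqref{eq:phase} and Lemma~\ref{lem:szego}. Formula \eqref{eq:vector} follows from \eqref{eq:poly} and \eqref{eq:density}.\qed

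\subsection{Proof of Theorem~\ref{thm:bias}}

By \eqref{eq:pop}, the functions $\phi_j^2$ are uniformly integrable, so $\|\phi_j\|_n\pto1$. The case $j\le n^{3/5}$ then follows from Theorem~\ref{thm:main}(i). Passing to subsequences, we may assume that $j\ge n^{3/5}$ and that $j/n^{2/3}$ converges in $[0,\infty]$.

Let $\zeta^+=\zeta\mathbf 1_{(b,1]}$, $\zeta^-=\zeta\mathbf 1_{[-1,a)}$ and $T_\pm=\sum_i\zeta^\pm(X_i)$. By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:moments}
\EE\zeta^\pm(X)\sim\frac{r^3}{24f_\pm^2},\qquad\EE\zeta^\pm(X)^2\sim\frac{r^4}{64f_\pm^3},\qquad\EE\zeta(X)^6=O(r^8).
\end{equation}
Since $nr^2\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:T}
T_\pm-jZ_\pm^2/4=-\{1+o_p(1)\}\,s_\pm/2 .
\end{equation}
Also $\log(2\rho)\sim-(Z_+^2+Z_-^2)/4$. By \eqref{eq:value},
\[
\log(\hat\lambda_j/\lambda_j)=-\{1+o_p(1)\}(s_++s_-)+o_p(1),
\]
which proves the claim about eigenvalues.

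In the reproducing kernel Hilbert space, $\phi_j$ has squared norm $1/\lambda_j$. The functional $g\mapsto\langle\hat\phi_j,g\rangle_n$ has squared norm $\hat\lambda_j$ on that space. Hence $\langle\hat\phi_j,\phi_j\rangle_n^2\le\hat\lambda_j/\lambda_j$, which settles the case $j/n^{2/3}\to\infty$.

Suppose the limit is finite, and write $x_t=\cos t^\circ$. On compact subsets of $(0,\pi)$,
\begin{align}
\beta(y,t)&=\zeta^+(y)\cot\frac t2-\zeta^-(y)\tan\frac t2+O(\zeta(y)^3),\label{eq:beta}\\
t-t^\circ&=-\frac{Z_+^2}4\cot\frac t2+\frac{Z_-^2}4\tan\frac t2+O(r^4).\notag
\end{align}
By \eqref{eq:T}, it follows that
\[
\psi(t)-jt^\circ=-\frac{s_+}2\cot\frac t2+\frac{s_-}2\tan\frac t2+o_p(1)=\arg S(e^{\ii t})+o_p(1).
\]
Insert \eqref{eq:pop} and \eqref{eq:vector} in the inner product and apply (F1). The product of cosines splits into two terms. The term with the sum of the phases vanishes as in (F2). What remains is
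\[
\langle\hat\phi_j,\phi_{j+l}\rangle_n=\frac1\pi\int_0^\pi\re\{S(e^{\ii t})e^{-\ii lt}\}\,dt+o_p(1)=S_l+o_p(1).
\]
Finally, $S_0^2=e^{-s_+-s_-}$.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

If $j\le n^{3/5}$, then $kr^4\to0$. Both parts then follow from Theorem~\ref{thm:main}(i), with $\lambda_{j,n}=\lambda_j$ and $\phi_{j,n}=\phi_j$. Let $j\ge n^{3/5}$.

(i) The two samples have the same law and the same interval $I$. Let $\tilde\psi$ be the phase of the second. Apply Theorem~\ref{thm:main}(ii) to both. Condition on the $2k$ unshared observations and on the shared exterior ones. The arguments for (F1) and (F2) give
\begin{equation}\label{eq:overlap}
O_{j,k}=\frac1\pi\int_0^\pi\cos\{\psi(t)-\tilde\psi(t)\}\,dt+o_p(1).
\end{equation}
The difference $\psi-\tilde\psi$ is a sum of $k$ independent centered functions. Put $\kappa_n=kr^4$. The remainder bound in \eqref{eq:beta} also holds for the first three derivatives in $t$. By \eqref{eq:moments} and Sobolev's inequality,
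\[
\psi(t)-\tilde\psi(t)=\xi_{n,+}\cot\frac t2-\xi_{n,-}\tan\frac t2+O_p(r^2\sqrt{\kappa_n})
\]
in the $C^2$ norm on compact subintervals of $(0,\pi)$. Here $\xi_{n,\pm}$ is the difference between the values of $T_\pm$ in the two samples. Its variance is asymptotic to $\kappa_n/(32f_\pm^3)$, and the covariance of the two is $O(kr^6)=o(\kappa_n)$.

If $\kappa_n\to0$, then \eqref{eq:overlap} tends to one. Otherwise the summands of $\xi_{n,\pm}$ are $O(r)=o(\sqrt{\kappa_n})$. By the Lindeberg theorem, $(\xi_{n,+},\xi_{n,-})/\sqrt{\kappa_n}$ converges to a pair $(N_+,N_-)$ of independent centered normal variables with variances $1/(32f_\pm^3)$. For finite $\kappa$, the continuous mapping theorem gives the stated limit.

For $\kappa=\infty$, the function $(\psi-\tilde\psi)/\sqrt{\kappa_n}$ converges in law, locally in $C^2$, to $N_+\cot(t/2)-N_-\tan(t/2)$. Almost surely, the derivative of this limit has at most one zero. Pass to an almost surely convergent representation, and integrate by parts away from that zero and from the endpoints. This shows that the integral in \eqref{eq:overlap} tends to zero.

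(ii) Define
\[
\log\lambda_{j,n}=\log\lambda_j+2j\log(2\rho)+2n\EE\zeta(X),
\]
and let $\phi_{j,n}$ be \eqref{eq:vector} with $\psi$ replaced by $\EE\psi$. By \eqref{eq:value},
\[
\log(\hat\lambda_j/\lambda_{j,n})=2\sum_{i=1}^n\{\zeta(X_i)-\EE\zeta(X)\}+o_p(1).
\]
By \eqref{eq:moments}, the main term has variance asymptotic to $nr^4(f_+^{-3}+f_-^{-3})/16$, and its summands are $O(r)$. Chebyshev's inequality and the Lindeberg theorem give the two claims about $\hat\lambda_j$. For each $t\in(0,\pi)$, the variance of $\psi(t)$ is $O(nr^4)$ by \eqref{eq:beta}. If $j=o(n^{3/4})$, this tends to zero. Dominated convergence and (F1) then give $\|\Phi_j-\phi_{j,n}\|_n\pto0$.\qed

\subsection{Proof of Corollary~\ref{cor:test}}

Given the covariates, the components $\bU_l^\top\be$ are independent normal variables with unit variance and means $\sqrt n\,\langle\hat\phi_l,g_n\rangle_n$. Part (i) follows from Theorem~\ref{thm:bias}.

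For (ii), we may scale $g_n$ to have unit norm in $L_2(\PP)$. Put $g^\circ=\mathcal Q_J^\circ g_n$, which belongs to $e^{-\gamma x^2}\mathcal P_{J-1}$. By Theorem~\ref{thm:reduction} and Markov's inequality, $\|g_n-g^\circ\|_n=o_p(1)$ and $\|g^\circ\|_n=O_p(1)$. Let $\hat{\mathcal Q}_J$ and $\hat{\mathcal Q}_J^\circ$ be the projections of Theorem~\ref{thm:reduction} for $\PP_n$. Its hypothesis was verified in Step 5 of the proof of Theorem~\ref{thm:main}. Since $\hat{\mathcal Q}_J^\circ g^\circ=g^\circ$,
\[
\|g_n-\hat{\mathcal Q}_Jg_n\|_n\le\|g_n-g^\circ\|_n+\|\hat{\mathcal Q}_J-\hat{\mathcal Q}_J^\circ\|_{\rm op}\,\|g^\circ\|_n=o_p(1).
\]
The noncentrality equals $n\|g_n\|_n^2-n\|g_n-\hat{\mathcal Q}_Jg_n\|_n^2$, which proves (ii).\qed

\end{document}
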